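# Critical exponent and capacity in the interpolation inequality for the heat equation in $\mathbb R^n$ with localized data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S,E\subset\mathbb R^n$ be bounded sets of positive measure. We ask how well a solution of the heat equation that starts in $L^2(S)$ is determined on $\mathbb R^n$ at time $T$ by its values on $E$ at that time. The Hölder-type interpolation inequality holds with every exponent $\theta<1/2$ and with no $\theta>1/2$. At $\theta=1/2$ the answer comes from potential theory. For finite unions of compact intervals in $\mathbb R$, the inequality holds if and only if either $S$ has smaller logarithmic capacity than $E$, or the capacities agree and so do the barycenters of the equilibrium measures. For regular compact sets in $\mathbb R^n$ we find a number $\kappa(S,E)$, independent of $T$ and unchanged by translating either set, such that the inequality holds when $\kappa<1$ and fails when $\kappa>1$. For convex bodies, $\kappa$ is given by a Calderón interpolation norm. We also find the critical exponent for data in $L^2(e^{a|x|^\nu}dx)$ and, under a local density condition, characterize the sets $E$ that allow every $\theta<1$ for data in $L^2(S)$.

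## 1 Introduction

Throughout, $u$ solves
$$\partial_tu-\triangle u=0\ \text{ in }(0,\infty)\times\mathbb R^n,\qquad u(0)=u_0\in L^2(\mathbb R^n).\tag{1.1}$$
We study the recovery of $u(T)$ from its restriction to a set $E$ when $u_0$ is known to be localized.

**Notation.** Sets are measurable and functions may be complex valued. The norms of $L^2(\mathbb R^n)$ and $L^2(A)$ are $\|\cdot\|$ and $\|\cdot\|_A$, and $|f|_A=\sup_A|f|$. We put $\|f\|_{G,A}^2=\int_A|f|^2e^{-|x|^2}dx$ and $\|f\|_G=\|f\|_{G,\mathbb R^n}$. Real balls are written $B_r(x)$, with $B_r=B_r(0)$. The product $z\cdot\xi$ on $\mathbb C^n$ is bilinear. Constants $C$ may change from line to line, and $a\asymp b$ means $C^{-1}b\le a\le Cb$.

The space $\mathcal P_k$ consists of the polynomials of degree at most $k$, and $\mathcal H_k$ of the homogeneous ones of degree $k$. For an entire function $F$, $F_j\in\mathcal H_j$ is its $j$-th Taylor term. For $q,H\in\mathcal H_k$ we set
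$$M(H)=\max_{\omega\in\mathbb S^{n-1}}|H(\omega)|,\qquad\langle q,H\rangle=q(\partial)H/k!.$$
This pairing is symmetric, and $\langle q,(\xi\cdot z)^k\rangle=q(\xi)$.

### 1.1 Two inequalities and a capacity ratio

**The interpolation inequality for a class of data.** *Let $X$ be $L^2(S)$ or $L^2(e^{a|x|^\nu}dx)$, and let $T>0$ and $\theta\in(0,1]$. The inequality asks for a constant $C$ with*
$$\|u(T)\|\le C\|u(T)\|_E^{\theta}\,\|u_0\|_X^{1-\theta}\quad\text{for all }u_0\in X.\tag{1.2}$$

$(a_1)$ Wang, Wang, Zhang and Zhang [WWZZ] proved that, on all of $L^2(\mathbb R^n)$ and with a constant $e^{C(1+1/T)}$, such an inequality is equivalent to thickness of $E$, and then every $\theta<1$ is allowed. Thickness is also equivalent to observability [WWZZ, EV]. See [PW, AEWZ] for bounded domains and [WZ] for recent work with potentials.

$(a_2)$ A ball is not thick. Section 1.3 of [WWZZ] asks what can be saved for a ball by restricting the data. Theorem 3.1 there gives a logarithmic substitute for (1.2) on $L^2(e^{a|x|}dx)$. Theorem 3.3 there treats data supported in a ball, observed on a larger concentric ball during a whole time interval.

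**The endpoint inequality.** *This is (1.2) with $X=L^2(S)$ and $\theta=1/2$:*
$$\|u(T)\|^2\le C\|u(T)\|_E\,\|u_0\|\quad\text{for all }u_0\in L^2(S).\tag{1.3}$$

$(b_1)$ If $S\subset E$, then (1.3) holds, because $\|u(T)\|^2\le\|u(T/2)\|^2=\int_Su(T)\overline{u_0}$.

$(b_2)$ By duality, (1.3) is a statement about impulse control. It says that for all $y_0\in L^2(\mathbb R^n)$ and $\varepsilon>0$, some $h\in L^2(E)$ with $\|h\|\le C\varepsilon^{-1}\|y_0\|$ achieves $\|e^{T\triangle}(y_0+h)\|_S\le\varepsilon\|y_0\|$.

**Regular sets.** *For bounded $K\subset\mathbb R^n$ and $z\in\mathbb C^n$, let*
$$V_K(z)=\sup\{k^{-1}\ln|p(z)|:\ k\ge1,\ p\in\mathcal P_k,\ |p|_K\le1\}.$$
*A compact set $K$ is called regular if $V_K$ is finite and continuous on $\mathbb C^n$ and, for each $\eta>0$, $|p|_K\le C_\eta e^{\eta k}\|p\|_K$ for all $k$ and $p\in\mathcal P_k$.*

$(c_1)$ Convex bodies (compact convex sets with interior points) and their finite unions are regular. See [L] for background.

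$(c_2)$ For regular $K$ there is a continuous function $N_K$ on $\mathbb C^n$, positive off the origin, with $N_K(tz)=|t|N_K(z)$ for $t\in\mathbb C$ and
$$V_K(z)-\ln N_K(z)\to0\quad\text{as }|z|\to\infty\tag{1.4}$$
(see [BLM]). The set $\widetilde K=\{N_K\le1\}$ is the *Robin indicatrix*. The indicatrix of $\lambda K+d$ is $\lambda\widetilde K$. For $n=1$, $\widetilde K$ is the disc whose radius is the logarithmic capacity $\operatorname{cap}K$.

$(c_3)$ For a convex body, $V_K(a+z\zeta+\bar z/\zeta)=|\ln|\zeta||$ whenever $|\zeta|=1$ parametrizes a largest inscribed ellipse or segment of given shape and orientation [BuLM, Theorem 2.2 and (2.3)]. Hence
$$\widetilde K=\{z:\ \text{a translate of }\{2\operatorname{Re}(\zeta z):|\zeta|=1\}\text{ lies in }K\}.\tag{1.5}$$
This set is convex, so $N_K$ is a norm.

**The capacity ratio.** *For regular $S,E$ and $H\in\mathcal H_k$, put $|H|^*_{\widetilde S}=\sup\{|\langle q,H\rangle|:q\in\mathcal H_k,\ |q|_{\widetilde S}\le1\}$. Define*
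$$\kappa_k=\max_{0\ne H\in\mathcal H_k}\frac{M(H)^2}{|H|_{\widetilde E}\,|H|^*_{\widetilde S}},\qquad\kappa(S,E)=\limsup_{k\to\infty}\kappa_k^{1/k}.\tag{1.6}$$

$(d_1)$ We have $\kappa(\lambda'S+d',\lambda E+d)=(\lambda'/\lambda)\kappa(S,E)$ for $\lambda,\lambda'>0$. For $n=1$, $\kappa=\operatorname{cap}S/\operatorname{cap}E$.

$(d_2)$ For norms $N_0,N_1$ on $\mathbb C^n$, Calderón's midpoint norm $[N_0,N_1](z)$ is the infimum of $\sup_{t\in\mathbb R}\max\{N_0(f(it)),N_1(f(1+it))\}$. The infimum runs over bounded continuous maps $f$ on $0\le\operatorname{Re}s\le1$ that are holomorphic inside and satisfy $f(1/2)=z$. Dual norms satisfy $[N_0,N_1]^*=[N_0^*,N_1^*]$ [C].

### 1.2 Aim, motivation and main results

**Aim.** We want the best exponent in (1.2) for a bounded set $E$, and the pairs $(S,E)$ for which it is attained.

**Motivation.** By $(b_1)$, a Hölder estimate from a bounded set is possible when that set covers the initial heat. It is natural to ask whether the inclusion $S\subset E$ is needed, and whether the exponent $1/2$ produced by this identity can be improved.

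**Main results.**

**Theorem 1.1.** *Let $S,E\subset\mathbb R^n$ be bounded sets of positive measure, and let $T,a>0$.*

*(i) For $X=L^2(S)$, (1.2) holds if $\theta<1/2$ and fails if $\theta>1/2$.*

*(ii) For $X=L^2(e^{a|x|^\nu}dx)$ with $\nu>2$, (1.2) holds if $\theta<\frac{\nu-2}{2\nu-2}$ and fails if $\theta>\frac{\nu-2}{2\nu-2}$. For $0<\nu\le2$ it fails for every $\theta>0$.*

**Theorem 1.2.** *Let $S,E\subset\mathbb R^n$ be regular compact sets, and let $T>0$.*

*(i) The inequality (1.3) holds if $\kappa(S,E)<1$ and fails if $\kappa(S,E)>1$.*

*(ii) If $S$ and $E$ are convex bodies, then*
$$\kappa(S,E)=\max_{\omega\in\mathbb S^{n-1}}\big([N_E,N_S^*](\omega)\big)^2.$$
*If moreover $E$ is a ball, then $\kappa(S,E)=\operatorname{diam}S/\operatorname{diam}E$.*

*(iii) If $E=\lambda S+d$ with $\lambda>0$, then (1.3) holds if and only if $\lambda>1$ or $E=S$.*

For a bounded set $A\subset\mathbb R$ of positive measure, let $P_m^A$ be the monic orthogonal polynomial of degree $m$ in $L^2(A)$. Let $h_m(A)=\|P_m^A\|_A$, and let $b_m(A)$ be the mean of the zeros of $P_m^A$. For compact $A$, let $b(A)$ be the barycenter of its equilibrium measure.

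**Theorem 1.3.** *Let $S,E\subset\mathbb R$ be bounded sets of positive measure, and let $T>0$.*

*(i) The inequality (1.3) holds if and only if*
$$\sup_{m\ge1}\ \frac{h_m(S)}{\sqrt m\,h_m(E)}\exp\Big(|b_m(S)-b_m(E)|\sqrt{2m/T}\Big)<\infty.\tag{1.7}$$

*(ii) If $S$ and $E$ are finite unions of nondegenerate compact intervals, then (1.3) holds if and only if*
$$\operatorname{cap}S<\operatorname{cap}E,\qquad\text{or}\qquad\operatorname{cap}S=\operatorname{cap}E\ \text{ and }\ b(S)=b(E).$$

Some comments on these theorems follow.

$(e_1)$ For $S=[-2,2]$ and $E=\{\alpha\le|x|\le\beta\}$, (1.3) holds exactly when $\beta^2-\alpha^2\ge4$. So $E$ may be arbitrarily far from $S$ and have arbitrarily small measure. Yet every nonzero translate of $S$ fails.

$(e_2)$ In the plane, any unit disc works for data supported in an equilateral triangle of side $1.9$, although that triangle fits in no unit disc.

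$(e_3)$ The positive half of Theorem 1.1 rests on a Hermite spectral inequality with constant $C^kk^{k/2}$. Beauchard, Jaming and Pravda-Starov proved it for open sets [BJP, Theorem 2.1(i)], and we use the Remez inequality as they do. Capacity is known to govern the eigenvalues of Toeplitz operators on Fock space [FP]. The Harish-Chandra–Itzykson–Zuber formula was applied to Gaussian interpolation in [BD, Y]. We know of no earlier result on the critical exponent in (1.2) or on the pairs satisfying (1.3).

$(e_4)$ For $n\ge2$ we do not decide the case $\kappa=1$ in general. We also leave open the critical exponent itself in Theorem 1.1(ii).

### 1.3 Extension to unbounded observation sets

Unbounded sets can allow exponents above $1/2$. Put
$$\Lambda_k(E)=\max_{0\ne p\in\mathcal P_k}\|p\|_G/\|p\|_{G,E}.$$
This is the best constant in the spectral inequality for Hermite functions of order at most $k$. The next theorem is a counterpart, for localized data, of the equivalence in $(a_1)$.

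**Theorem 1.4.** *Let $S\subset\mathbb R^n$ be bounded with $|S|>0$, and let $T>0$. Suppose that $E\neq\emptyset$ and that, for some $\gamma,L>0$, $|E\cap B_L(x)|\ge\gamma$ for all $x\in E$. Then the following are equivalent.*

*(i) $\sup_{B_R}V_{E\cap B_R}=o(\ln R)$ as $R\to\infty$.*

*(ii) $\ln\Lambda_k(E)=o(k\ln k)$ as $k\to\infty$.*

*(iii) The inequality (1.2) holds on $X=L^2(S)$ for every $\theta\in(0,1)$.*

On the line, (i) says that the closure of $E\cap B_R$ has capacity $R^{1-o(1)}$. The sparse set $\bigcup_{j\ge1}[2^j,2^j+1]$ is an example.

### 1.4 Plan of the paper

Sections 2, 3, 4 and 5 prove Theorems 1.1, 1.2, 1.3 and 1.4, respectively.

## 2 Proof of Theorem 1.1

The dilation $x\mapsto x/\sqrt{2T}$ reduces Theorems 1.1–1.3 to $T=1/2$, which we assume from now on. Then
$$u(\tfrac12,x)=(2\pi)^{-n/2}e^{-|x|^2/2}F(x),\qquad F(z)=\int e^{z\cdot y}g(y)\,dy,\qquad g=e^{-|y|^2/2}u_0.$$
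Thus (1.2) reads $\|F\|_G\le C\|F\|_{G,E}^\theta\|u_0\|_X^{1-\theta}$. For bounded $S$ and $E$, (1.3) reads
$$\|F\|_G^2\le C\|F\|_E\|g\|_S\quad\text{for all }g\in L^2(S).\tag{2.1}$$
For each polynomial $f$,
$$\int fg=(f(\partial)F)(0)=\sum_jj!\,\langle f_j,F_j\rangle.\tag{2.2}$$

**Lemma 2.1.** *Let $k\ge1$, $p\in\mathcal P_k$ and $q,H\in\mathcal H_k$. Let $A\subset B_L$ with $|A|\ge\gamma>0$. With $C=C(n,L,\gamma)$:*

*(a) Any two of the following differ by a factor at most $C^k$: $\|p\|_A$, $\max_jM(p_j)$, the largest modulus of a coefficient of $p$, and the suprema of $|p|$ on the real and complex unit balls. In particular $|\langle q,H\rangle|\le C^kM(q)M(H)$.*

*(b) The same holds for $\|p\|_G$, $\max_jk^{j/2}M(p_j)$ and $|p|_{B_{\sqrt k}}$.*

*(c) $C^{-1}k^{-n}k!\,M(H)^2\le\|H\|_G^2\le Ck^nk!\,M(H)^2$.*

*Proof.* The Remez inequality [BG] states that $|p|_B\le(4n|B|/|A'|)^k|p|_{A'}$ for a ball $B$ and $A'\subset B$. Apply it to $A'=\{x\in A:|p(x)|^2\le2\|p\|_A^2/|A|\}$, which has measure at least $|A|/2$. Expansion in products of Chebyshev polynomials bounds the coefficients by $C^k$ times the supremum on a fixed cube. The other comparisons in (a) follow at once.

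For (c), use $\|H\|_G^2=\frac12\Gamma(k+\frac n2)\int_{\mathbb S^{n-1}}|H|^2$. Since $\mathcal H_k$ is rotation invariant, $M(H)^2$ is at most $\dim\mathcal H_k$ times the spherical mean of $|H|^2$.

For (b), apply (a) to $p(\sqrt k\,\cdot)$ and use $e^{-k/2}\|p\|_{B_{\sqrt k}}\le\|p\|_G\le\sum_j\|p_j\|_G$, together with (c) and $j!\le k^j$. ∎

By (a) and (b), and by testing with $p=x_1^k$,
$$\Lambda_k(E)\le C^kk^{k/2}\ \text{ if }|E|>0,\qquad\Lambda_k(E)\ge C^{-k}k^{k/2}\ \text{ if }E\text{ is also bounded}.\tag{2.3}$$

Put $\sigma=1$ if $X=L^2(S)$, and $\sigma=1-2/\nu$ if $X=L^2(e^{a|x|^\nu}dx)$ with $\nu>2$. We have $M(F_j)\le\frac1{j!}\int|y|^j|u_0|$, so the Cauchy–Schwarz inequality and Lemma 2.1(c) give
$$M(F_j)\le C^jj^{-(1+\sigma)j/2}\|u_0\|_X,\qquad\|F_j\|_G\le C^jj^{-\sigma j/2}\|u_0\|_X\qquad(j\ge1).\tag{2.4}$$

**Lemma 2.2.** *Let $X$ be as just described and let $|E|>0$, with $E$ possibly unbounded. If (1.2) holds, then $\Lambda_k(E)\le C^kk^{\sigma(1-\theta)k/(2\theta)}$ for all $k\ge1$.*

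*Proof.* Take $p\in\mathcal P_k$ with $\|p\|_G=1$ and $\|p\|_{G,E}=1/\Lambda_k$. Fix an integer $N$ with $\sigma(N-1)\ge2$, and put $\rho=k^{(1-\sigma)/2}$. Let $A=S$ if $\sigma=1$, and $A=B_1$ otherwise.

For $f\in\mathcal P_{Nk}$, Lemma 2.1 gives $M(f_j)\le C^k\rho^{-j}\|f\|_{\rho A}$ and $M(p_j)\le C^kk^{-j/2}$. Hence
$$|(f(\partial)p)(0)|\le C^k\max_{j\le k}\big(j!\,\rho^{-j}k^{-j/2}\big)\|f\|_{\rho A}\le C^kk^{\sigma k/2}\|f\|_{\rho A}.$$
Represent this functional by $g\in L^2(\rho A)$ of the same norm, and put $u_0=e^{|y|^2/2}g$. The weights are at most $C^k$ on $\rho A$, so $\|u_0\|_X\le C^kk^{\sigma k/2}$.

By (2.2), $p$ is the Taylor polynomial of $F$ of order $Nk$. By (2.4), $\|F-p\|_G\le C^kk^{-k}$. For large $k$, (2.3) now gives $\|F\|_G\ge1/2$ and $\|F\|_{G,E}\le2/\Lambda_k$. Inserting these bounds in (1.2) proves the lemma. ∎

**Proof of Theorem 1.1.** By Lemma 2.2 and (2.3), the inequality (1.2) forces $\theta\le\sigma/(1+\sigma)$. This is the stated critical value in both cases.

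Conversely, let $\theta<\sigma/(1+\sigma)$, $\|u_0\|_X=1$ and $\delta=\|F\|_{G,E}$. Then $\delta>0$ by analyticity. Since $\|F\|_G\le C$, we may assume $\delta<1$. By (2.4), the Taylor polynomial $p$ of order $k$ satisfies $\|p\|_{G,E}\le\delta+C^kk^{-(1+\sigma)k/2}$. So (2.3) and (2.4) give
$$\|F\|_G\le C^k\big(k^{k/2}\delta+k^{-\sigma k/2}\big).$$
Choose the least $k$ with $k^{-(1+\sigma)k/2}\le\delta$. Then also $\delta\le C^kk^{-(1+\sigma)k/2}$, and $\|F\|_G\le C^kk^{-\sigma k/2}\le C_\theta\delta^\theta$.

Finally, (1.2) for some $\nu\le2$ would imply (1.2), with the same $\theta$, for every $\nu'>2$. This is impossible for $\nu'$ near $2$. ∎

## 3 Proof of Theorem 1.2

We will see that only the Taylor terms of $F$ in a narrow range of degrees matter. The first lemma compares norms on $K$ and on $\widetilde K$ within such a range.

**Lemma 3.1.** *Let $K$ be regular and $\eta>0$. There are $r>1$ and $C$ such that, for all $k,l\ge0$, $p\in\mathcal P_l$ and $H\in\mathcal H_k$,*
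$$|p_k|_{\widetilde K}\le Ce^{\eta l}r^{l-k}\|p\|_K,\tag{3.1}$$
$$\min_{q\in\mathcal P_l}\|H-q\|_K\le Ce^{\eta k}r^{k-l}|H|_{\widetilde K}.\tag{3.2}$$

*Proof.* By (1.4), for large $r$ the set $D=\{V_K<\ln r+\eta/2\}$ satisfies $r\widetilde K\subset D\subset e^\eta r\widetilde K$. Cauchy's estimate on complex lines through $0$ gives
$$r^k|p_k|_{\widetilde K}\le|p|_D\le(re^{\eta/2})^l|p|_K.$$
Regularity then gives (3.1).

By the Bernstein–Walsh–Siciak theorem [S, L], each $f$ holomorphic in $D$ satisfies
$$\limsup_{l\to\infty}\ \min_{q\in\mathcal P_l}|f-q|_K^{1/l}\le(re^{\eta/2})^{-1}.$$
The uniform boundedness principle on $H^\infty(D)$ yields $\min_{q\in\mathcal P_l}|f-q|_K\le Cr^{-l}|f|_D$. Taking $f=H$ gives (3.2). ∎

**Lemma 3.2.** *Let $S$ be bounded with $|S|>0$, and let $d\ne0$. Then (1.3) fails for $E=S+d$.*

*Proof.* Suppose it holds. Replace $x$ by $x+d$ and absorb the factor $e^{d\cdot y}$ into $g$. This gives
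$$\int_{\mathbb R^n}|F|^2e^{-|x+d|^2}dx\le C\|F\|_S\|g\|_S.\tag{3.3}$$

Let $\mathcal F$ be the Fock space, with $\|\sum c_\alpha z^\alpha\|_{\mathcal F}^2=\sum\alpha!|c_\alpha|^2$. For $f\in\mathcal F$ we have $(f,F)_{\mathcal F}=\int_Sf\bar g$. So $g\mapsto F|_S$ is a compact, positive and injective operator on $L^2(S)$. Let $g_j$ be a real orthonormal eigenbasis, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put
$$\phi_j(z)=\lambda_j^{-1/2}\int_Se^{z\cdot y}g_j(y)\,dy.$$
The $\phi_j$ are orthonormal in $\mathcal F$. They are complete, because a function orthogonal to all of them vanishes a.e. on $S$. Using the reproducing kernel of $\mathcal F$ and (3.3), we get
$$\sum_j\phi_j(x)^2=e^{|x|^2},\qquad\int\phi_j^2\,e^{-|x+d|^2}dx\le C.\tag{3.4}$$

Let $R\ge1$, $l=\lceil C_0R^2\rceil$ and $J=\dim\mathcal P_l$, with $C_0$ large. The min-max principle, applied to $g\perp\mathcal P_l$, gives $\lambda_{J+1}\le C^l/l!$.

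Let $f$ be a unit vector in the closed span of $\{\phi_j:j>J\}$. Then $\|f\|_S^2\le\lambda_{J+1}$ and $M(f_k)\le1/\sqrt{k!}$. Its Taylor polynomial of order $l$ therefore has $L^2(S)$ norm at most $C^l/\sqrt{l!}$. By Lemma 2.1(a),
$$|f|_{B_R}\le\frac{(CR)^l}{\sqrt{l!}}+\sum_{k>l}\frac{R^k}{\sqrt{k!}}\le\frac12.$$
Thus $\sum_{j>J}\phi_j^2\le1/4$ on $B_R$, and (3.4) gives
$$\int_{B_R}e^{|x|^2-|x+d|^2}dx\le CJ\le CR^{2n}.$$
The left side grows exponentially in $R$, a contradiction. ∎

**Proof of Theorem 1.2.** For large $m$ put $w=\lceil m/\sqrt{\ln m}\,\rceil$. Write $\epsilon_m$ for any quantity bounded by $C^mm^{-w/2}$. Then $\epsilon_m=o(c^m)$ for every $c>0$. Both $(m-w)!/m!$ and $m!/(m+w)!$ are at most $\epsilon_m^2$. Since $w=o(m)$ and $\eta$ is arbitrary, (3.1) and (3.2) hold with constants $e^{o(m)}$ when $k,l\in[m-w,m+w]$.

*Step 1. If $\kappa<1$, then (2.1) holds.* Fix $\kappa'\in(\kappa,1)$. Let $\|g\|_S=1$ and $\delta=\|F\|_E>0$. Since $\|F\|_G\le C$, we need only treat small $\delta$. Define $m$ by $1/(m+1)!<\delta\le1/m!$, and let $p=\sum_{j\le m+w}F_j$. From $M(F_j)\le C^{j+1}/j!$ we get
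$$\|F-p\|_E\le\epsilon_m/m!,\qquad\|F-p\|_G\le\epsilon_m/\sqrt{m!}.\tag{3.5}$$
So $\|p\|_E\le2/m!$, and Lemma 2.1(a) gives $M(F_j)\le C^m/m!$ for $j\le m+w$. With Lemma 2.1 and (2.2), this shows that the low degrees are negligible:
$$\sum_{j\le m-w}\|F_j\|_G\le\frac{\epsilon_m}{\sqrt{m!}},\qquad\Big|\int qg\Big|\le\epsilon_m\|q\|_S\quad(q\in\mathcal P_{m-w}).\tag{3.6}$$

Now let $m-w<k\le m+w$. By (3.1), $|F_k|_{\widetilde E}\le e^{o(m)}/m!$.

To bound the dual norm, take $H\in\mathcal H_k$ with $|H|_{\widetilde S}\le1$. Let $q$ be its orthogonal projection onto $\mathcal P_{m-w}$ in $L^2(S)$. Then $\|q\|_S\le\|H\|_S\le C^m$. By (2.2), (3.2) and (3.6),
$$k!\,|\langle H,F_k\rangle|=\Big|\int Hg\Big|\le\|H-q\|_S+\epsilon_m\le e^{o(m)}.$$
Hence $k!\,|F_k|^*_{\widetilde S}\le e^{o(m)}$. Lemma 2.1(c) and (1.6) give
$$\|F_k\|_G^2\le e^{o(m)}k!\,\kappa_k\,|F_k|_{\widetilde E}|F_k|^*_{\widetilde S}\le e^{o(m)}(\kappa')^m/m!.$$
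Summing over $k$ and using (3.5) and (3.6), we obtain $\|F\|_G^2\le1/(m+1)!<\delta$ for large $m$.

*Step 2. If $\kappa>1$, then (2.1) fails.* Take $H\in\mathcal H_m$ with $M(H)=1$ and $|H|_{\widetilde E}|H|^*_{\widetilde S}=1/\kappa_m$. Indicatrices are bounded neighborhoods of $0$, and $H(\omega)=\langle(\omega\cdot z)^m,H\rangle$. So both factors lie between $C^{-m}$ and $C^m$.

By (3.2) there is $q\in\mathcal P_{m-w}$ such that $p=H-q$ satisfies $\|p\|_E\le e^{o(m)}|H|_{\widetilde E}$. Then $\|q\|_E\le C^m$, so $M(q_j)\le C^m$ for all $j$. For $f\in\mathcal P_{m+w}$, (3.1) and Lemma 2.1 give
$$|(f(\partial)p)(0)|\le m!\,|\langle f_m,H\rangle|+C^m(m-w)!\,\|f\|_S\le e^{o(m)}m!\,|H|^*_{\widetilde S}\|f\|_S.$$
Represent this functional by $g\in L^2(S)$ with $\|g\|_S\le e^{o(m)}m!\,|H|^*_{\widetilde S}$. By (2.2), $p$ is the Taylor polynomial of $F$ of order $m+w$.

As in (3.5), $\|F-p\|_E\le\epsilon_m$ and $\|F-p\|_G\le\epsilon_m\sqrt{m!}$. Also $\|q\|_G\le\epsilon_m\sqrt{m!}$. By Lemma 2.1(c),
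$$\|F\|_G^2\ge e^{-o(m)}m!,\qquad\|F\|_E\le e^{o(m)}|H|_{\widetilde E}.$$
So the constant in (2.1) is at least $e^{-o(m)}\kappa_m$, which is unbounded. This proves (i).

*Step 3. Convex bodies.* Write $Z=[N_E,N_S^*]$. For $H\in\mathcal H_k$ and $z,\xi\in\mathbb C^n$,
$$|H(z)|\le N_E(z)^k|H|_{\widetilde E},\qquad|H(z)|\le N_S^*(z)^k|H|^*_{\widetilde S},\tag{3.7}$$
$$|(\xi\cdot z)^k|_{\widetilde E}=N_E^*(\xi)^k,\qquad|(\xi\cdot z)^k|^*_{\widetilde S}\le N_S(\xi)^k.\tag{3.8}$$
Apply the three lines theorem to $H\circ f$, with $f$ as in $(d_2)$. By (3.7), $|H(\omega)|^2\le Z(\omega)^{2k}|H|_{\widetilde E}|H|^*_{\widetilde S}$. Thus $\kappa\le\max_\omega Z(\omega)^2$.

For the converse, fix $\omega$ and $0<a<Z(\omega)$. The duality in $(d_2)$ provides a bounded holomorphic map $\xi$ on the strip with
$$N_E^*(\xi(it))\le1,\qquad N_S(\xi(1+it))\le1,\qquad|\xi(\tfrac12)\cdot\omega|\ge a.$$
For $\tau\in\mathbb R$ define $H^\tau\in\mathcal H_k$ by
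$$H^\tau(z)=\frac1{2\pi i}\int_{\operatorname{Re}s=c}(\xi(s)\cdot z)^k\,e^{(s-1/2)^2+\tau(s-1/2)}\,ds.$$
The integral does not depend on $c\in[0,1]$. Taking $c=0$ and $c=1$, we get from (3.8) that $|H^\tau|_{\widetilde E}\le e^{-\tau/2}$ and $|H^\tau|^*_{\widetilde S}\le e^{\tau/2}$. By (1.6) and (3.7),
$$|H^\tau(\omega)|\le\min\{\kappa_k^{1/2},\,C^ke^{-|\tau|/2}\}.$$
Fourier inversion with $c=1/2$ gives $\int_{\mathbb R}H^\tau(\omega)\,d\tau=(\xi(\frac12)\cdot\omega)^k$. Splitting the integral at $|\tau|=Ak$, we find
$$a^k\le2Ak\,\kappa_k^{1/2}+4C^ke^{-Ak/2}.$$
For $A$ large this gives $\kappa\ge a^2$, and the formula in (ii) follows.

Next, let $\ell_K(\omega)$ be the length of the longest chord of $K$ parallel to $\omega$, and let $W_K(\omega)$ be the width of $K$ in that direction. By (1.5), $N_K(\omega)=4/\ell_K(\omega)$ and $N_K^*(\omega)\le W_K(\omega)/4$. So (3.7), and (3.8) with $\xi=\omega$, give
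$$\max_\omega\frac{\ell_S(\omega)}{W_E(\omega)}\le\kappa\le\max_\omega\frac{W_S(\omega)}{\ell_E(\omega)}.$$
When $E$ is a ball, both sides equal $\operatorname{diam}S/\operatorname{diam}E$.

*Step 4. Homothetic sets.* The case $\lambda=1$ of (iii) is $(b_1)$ together with Lemma 3.2. Since $\kappa(S,S+d)=\kappa(S,S)$, part (i) then forces $\kappa(S,S)=1$. Hence $\kappa(S,\lambda S+d)=1/\lambda$, and (i) settles $\lambda\ne1$. ∎

## 4 Proof of Theorem 1.3

Here we cannot afford losses of size $e^{o(m)}$, so we work with exact determinant identities.

Let $\mathcal K(x,y)=e^{-(x-y)^2/2}$. Let $\mathcal A:L^2(S)\to L^2(E)$ and $\mathcal B:L^2(S)\to L^2(\mathbb R)$ be the operators with this kernel. Then (1.3) reads $\|\mathcal Bf\|^2\le C\|\mathcal Af\|_E\|f\|_S$. Both operators are Hilbert–Schmidt, and $\mathcal A$ is injective.

Let $s_0\ge s_1\ge\cdots>0$ be the singular values of $\mathcal A$. Let $\psi_j$ be a real orthonormal basis with $\mathcal A^*\mathcal A\psi_j=s_j^2\psi_j$, and put $\beta_j=\|\mathcal B\psi_j\|^2$. Then
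$$Z_m:=\sum_{|J|=m}\prod_{i\in J}s_i^2=\frac1{m!^2}\int_{E^m}\int_{S^m}\det[\mathcal K(x_i,y_j)]^2\,dy\,dx,\tag{4.1}$$
$$Y_m:=\sum_j\beta_j\sum_{|J|=m,\ j\notin J}\ \prod_{i\in J}s_i^2=\frac1{m!(m+1)!}\int_{\mathbb R\times E^m}\int_{S^{m+1}}\det[\mathcal K(x_i,y_j)]^2\,dy\,dx.\tag{4.2}$$
Indeed, Parseval's identity turns the integral over $S^N$ into $N!\sum_{|J|=N}\det[\mathcal B\psi_j(x_i)]_{j\in J}^2$. The $m\times m$ determinants of this form are orthogonal in $L^2(E^m)$, with squared norms $m!\prod_{i\in J}s_i^2$. This gives (4.1). Expanding along the row of the variable in $\mathbb R$ gives (4.2).

Write $\Delta(x)$ for the Vandermonde determinant.

**Lemma 4.1.** *For $x\in\mathbb R^N$ and $y\in[-L,L]^N$,*
$$\det[e^{x_iy_j}]=\frac{\Delta(x)\Delta(y)}{\prod_{j<N}j!}\,I_N,\qquad0\le\ln I_N-\frac1N\Big(\sum x_i\Big)\Big(\sum y_j\Big)\le\frac{CL^2|x|^2}N,$$
*where $C$ is absolute.*

*Proof.* The identity is the Harish-Chandra–Itzykson–Zuber formula [IZ]. In it, $I_N=\mathbb Ee^{\varphi(U)}$, where $U$ is Haar distributed on $U(N)$ and $\varphi(U)=\operatorname{tr}(\operatorname{diag}(x)U\operatorname{diag}(y)U^*)$. Since $\mathbb E\varphi=(\sum x_i)(\sum y_j)/N$, Jensen's inequality gives the lower bound.

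The logarithmic Sobolev inequality on $U(N)$ [MM] gives $\mathbb Ee^{\varphi-\mathbb E\varphi}\le e^{C\operatorname{Lip}(\varphi)^2/N}$ for the Hilbert–Schmidt metric. Here $\operatorname{Lip}(\varphi)\le2L|x|$. ∎

For a measure $\mu$ with infinite compact support, put $D_N(\mu)=\frac1{N!}\int\Delta^2\,d\mu^N$. The *$N$-point ensemble* of $\mu$ is the probability measure proportional to $\Delta^2d\mu^N$. We use two classical facts [K]. First, $D_{N+1}/D_N$ is the least squared $L^2(\mu)$ norm of a monic polynomial of degree $N$. Second, the ensemble is determinantal with kernel $K_N(x,y)=\sum_{j<N}\pi_j(x)\pi_j(y)$, where the $\pi_j$ are the orthonormal polynomials.

**Lemma 4.2.** *Let $A\subset[-L,L]$ satisfy $|A|>0$ and $b_m(A)=0$. Let $d\mu=e^{\varphi}\chi_A\,dx$ with $\operatorname{Lip}(\varphi)\le L'$ on $[-L,L]$. In the $N$-point ensemble of $\mu$, with $N\in\{m,m+1\}$, the sum $\Sigma$ of the points satisfies*
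$$|\mathbb E\Sigma|\le C,\qquad\mathbb Ee^{c\Sigma^2}\le C,$$
*where $c,C>0$ depend only on $L$ and $L'$.*

*Proof.* For any measure with infinite support in $[-L,L]$, the Christoffel–Darboux formula gives
$$\operatorname{Var}\sum f(x_i)=\frac12\iint(f(x)-f(y))^2K_N^2\,d\mu\,d\mu\le\operatorname{Lip}(f)^2\Big(\int x\,\pi_N\pi_{N-1}\,d\mu\Big)^2\le L^2\operatorname{Lip}(f)^2.$$
Also, $\mathbb E\Sigma=\sum_{j<N}\int x\pi_j^2\,d\mu$ is the sum of the zeros of $\pi_N$. For $\varphi=0$ it vanishes when $N=m$, and so has modulus at most $L$ when $N=m+1$.

Along the family $e^{t\varphi}\chi_Adx$, the derivative of $\mathbb E\Sigma$ is $\operatorname{Cov}(\Sigma,\sum\varphi(x_i))$, of modulus at most $L^2L'$. This bounds the mean. Likewise $\frac{d^2}{dt^2}\ln\mathbb Ee^{t\Sigma}$ is the variance of $\Sigma$ for the measure $e^{tx}d\mu$, so it is at most $L^2$. Hence $\Sigma$ is uniformly sub-Gaussian. ∎

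**Lemma 4.3.** *Put $d_m=b_m(E)-b_m(S)$. For $m\ge1$,*
$$\frac{Z_{m+1}}{Z_m}\asymp\Big(\frac{h_m(S)h_m(E)}{m!}\Big)^2,\qquad\frac{Y_m}{Z_m}\asymp\frac{h_m(S)^2}{m!\sqrt m}\,e^{2|d_m|\sqrt m}.$$

*Proof.* All these quantities are positive and finite, so we may take $m$ large.

*Step 1. Centering each set separately.* Put $a=b_m(E)$, $b=b_m(S)$ and $d=a-b$. These numbers are bounded in $m$, and
$$\mathcal K(x+a,y+b)^2=e^{-(x+d)^2}\,e^{2xy}\,e^{2dy-y^2}.$$
Let $\mu_1$ have density $e^{-(x+d)^2}$ on $E-a$, and let $\mu_2$ have density $e^{2dy-y^2}$ on $S-b$. Both sets lie in a fixed interval $[-L,L]$. The densities are bounded above and below, so
$$\frac{D_{m+1}(\mu_1)}{D_m(\mu_1)}\asymp h_m(E)^2,\qquad\frac{D_{m+1}(\mu_2)}{D_m(\mu_2)}\asymp h_m(S)^2.$$

Below, $\mathbb E$ refers to independent ensembles of $\mu_1$ and $\mu_2$, with sums $\Sigma_1$ and $\Sigma_2$. Lemma 4.2 applies to both. For $N\in\{m,m+1\}$, (4.1) and Lemma 4.1 give
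$$Z_N=\frac{D_N(\mu_1)D_N(\mu_2)}{(\prod_{j<N}j!)^2}\,\mathbb EI_N^2,\qquad\mathbb EI_N^2\asymp\mathbb Ee^{2\Sigma_1\Sigma_2/N}\asymp1.$$
In the last step, the lower bound is Jensen's inequality, and the upper bound uses $2|\Sigma_1\Sigma_2|/N\le c(\Sigma_1^2+\Sigma_2^2)$. The first assertion follows.

*Step 2. The variable in $\mathbb R$.* In the same way, (4.2) gives
$$\frac{Y_m}{Z_m}\asymp\frac{h_m(S)^2}{m!^2}\int_{\mathbb R}e^{-(t+d)^2}\Psi(t)\,dt,\qquad\Psi(t)=\mathbb E\Big[I_{m+1}^2\prod_{i=1}^m(t-x_i)^2\Big].$$
Here the ensembles have $m$ and $m+1$ points, and by Lemma 4.1
$$\ln I_{m+1}^2=\frac{2(t+\Sigma_1)\Sigma_2}{m+1}+O(1+t^2/m).$$

For $\sqrt m/4\le|t|\le4\sqrt m$ we have $\prod(t-x_i)^2\asymp t^{2m}e^{-2\Sigma_1/t}$. So $\Psi(t)\asymp t^{2m}$ there, again by Jensen's inequality and Lemma 4.2. Writing $|t|=\sqrt m+v$, we have in this range
$$(m/e)^me^{-Cv^2}\le t^{2m}e^{-t^2}\le(m/e)^me^{-v^2}.$$
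Hence this range contributes $\asymp(m/e)^me^{2|d|\sqrt m}$ to the integral.

For all $t$, Lemma 4.2 gives $\Psi(t)\le Cr^{2m}e^{Ct^2/m}$ with $r=|t|+L$. So the remaining $t$ contribute at most $C\int r^{2m}e^{-r^2/2}dr$, taken over $r^2\le m/8$ and $r^2\ge16m$. This is $o((m/e)^m)$. Since $(m/e)^m\asymp m!/\sqrt m$, the second assertion follows. ∎

**Proof of Theorem 1.3.** *Step 1. The singular values.* Put $\tau_m=Z_{m+1}/Z_m$. Since $h_{m+1}\le Ch_m$ for both sets, Lemma 4.3 gives $\tau_{m+1}/\tau_m\to0$. Consider
$$\prod_j(1+s_j^2z)=\sum_jZ_jz^j.$$
Let $m$ be large. On $|z|=1/(4\tau_m)$ the terms of the series decrease by a factor at least $4$ at each step away from $j=m$. On $|z|=4/\tau_m$ the same holds around $j=m+1$. By Rouché's theorem, these circles enclose $m$ and $m+1$ zeros. Thus $\tau_m/4\le s_m^2\le4\tau_m$, and
$$s_m\asymp h_m(S)h_m(E)/m!,\qquad s_{m+1}/s_m\to0.\tag{4.3}$$

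*Step 2. The quotient $Y_m/Z_m$.* Let $(a_i)$ be the sequence $(s_i^2)$, possibly with one term deleted. It is nonincreasing, and $a_{i+1}\le a_i/4$ beyond a fixed index. For $j_0<\dots<j_{m-1}$ it follows that
$$\prod_ia_{j_i}\le C\,4^{-\sum(j_i-i)}\prod_{i<m}a_i.$$
The numbers $j_i-i$ form a partition, and the sum of $4^{-\text{size}}$ over all partitions is finite. So each sum over $J$ in (4.1) and (4.2) is comparable to its largest term, uniformly in $m$ and $j$. Therefore
$$Y_m/Z_m\asymp Q_m:=\sum_j\beta_j\min\{1,s_m^2/s_j^2\}.\tag{4.4}$$

*Step 3. Proof of (i).* If (1.3) holds, testing it with $\psi_j$ gives $\beta_j\le Cs_j$. By (4.3),
$$Q_m\le C\Big(\sum_{j\ge m}s_j+s_m^2\sum_{j<m}s_j^{-1}\Big)\le Cs_m.$$
Conversely, if $Q_m\le Cs_m$ for all $m$, then $\beta_j\le Cs_j$ for all $j$. The $j$-th coefficient of $f$ in the basis $(\psi_j)$ is at most $\min\{\|f\|_S,\|\mathcal Af\|_E/s_j\}$. By (4.3) again,
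$$\|\mathcal Bf\|\le C\sum_js_j^{1/2}\min\{\|f\|_S,\|\mathcal Af\|_E/s_j\}\le C\|f\|_S^{1/2}\|\mathcal Af\|_E^{1/2}.$$
So (1.3) is equivalent to $\sup_mQ_m/s_m<\infty$. By (4.3), (4.4) and Lemma 4.3, this is (1.7) with $T=1/2$.

*Step 4. Proof of (ii).* Let $K\subset[-L,L]$ be a finite union of nondegenerate compact intervals, with equilibrium measure $\mu_K$. Widom's theorem [W, CSZ] gives $h_m(K)\asymp(\operatorname{cap}K)^m$. We claim that
$$b_m(K)=b(K)+O(1/m).\tag{4.5}$$
For $|z|>L$ put
$$\Phi(z)=P_m^K(z)\exp\Big(-m\int\ln(z-y)\,d\mu_K(y)\Big)=1+\frac{m(b(K)-b_m(K))}z+\cdots.$$
With $P=P_m^K/(\operatorname{cap}K)^m$, the function $\ln|\Phi|=\ln|P|-mV_K$ is subharmonic off $K$, including at $\infty$. Its boundary values on $K$ are $\ln|P|$.

By Harnack's inequality, the harmonic measures of points on $|z|=2L$ are at most $C\mu_K$. The density of $\mu_K$ has only inverse square root singularities, so it lies in $L^{3/2}$. Since $(\ln^+t)^3\le Ct^2$, Hölder's inequality gives, on $|z|=2L$,
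$$\ln|\Phi(z)|\le C\int\ln^+|P|\,d\mu_K\le C\|P\|_K^{2/3}\le C.$$
Cauchy's estimate now proves (4.5).

Consequently the $m$-th term of (1.7) is comparable to
$$m^{-1/2}\Big(\frac{\operatorname{cap}S}{\operatorname{cap}E}\Big)^m\exp\Big(|b(S)-b(E)|\sqrt{2m/T}\Big).$$
This is bounded exactly in the cases listed in (ii). ∎

## 5 Proof of Theorem 1.4

We need the following consequence of the Ohsawa–Takegoshi theorem.

**Lemma 5.1** ([D]). *If $\varphi$ is plurisubharmonic on $\mathbb C^n$ and finite at $z_0$, there is an entire $f$ with $f(z_0)=e^{\varphi(z_0)}$ and*
$$\int_{\mathbb C^n}|f|^2e^{-2\varphi}(1+|z-z_0|^2)^{-n-1}\le C(n).$$

**Proof of Theorem 1.4.** Put $\Theta(R)=\sup_{B_R}V_{E\cap B_R}$. By Lemma 2.1(a), it is finite for large $R$.

*(i) ⇒ (ii).* Let $p\in\mathcal P_k$ and $R=\sqrt k$. For $x\in E\cap B_R$, apply Lemma 2.1(a) to $E\cap B_L(x)$, translated by $-x$. On this set the Gaussian weight is at least $C^{-k}$, so $|p(x)|\le C^k\|p\|_{G,E}$. Lemma 2.1(b) and the definition of $V$ then give
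$$\ln\Lambda_k\le k\,\Theta(\sqrt k)+Ck.$$

*(ii) ⇒ (i).* For large $R$ choose $l\ge1$ and $q\in\mathcal P_l$ such that $v=l^{-1}\ln|q|$ satisfies $v\le0$ on $E\cap B_R$ and $\sup_{B_R}v\ge\Theta(R)-1$. Put $k=\lfloor R^2/\ln^2R\rfloor$. Lemma 2.1(a), after translations and dilations, gives three facts:

- $v(z)\le C+\ln(1+|z|)$ on $\mathbb C^n$;
- $v\le C$ within complex distance $1$ of $E\cap B_{R-L}$;
- $v(x_0)\ge\Theta(R)-C\ln\ln R$ for some $x_0\in B_{\sqrt k}$.

Apply Lemma 5.1 with $\varphi=kv$ and $z_0=x_0$. The sub-mean value inequality on unit balls gives $|f(z)|\le C^k(1+|z|)^{k+n+1}$, so $f\in\mathcal P_{k+n+1}$. It also gives $|f|\le C^k$ on $E\cap B_{R-L}$. By the choice of $k$, $|f(x)|\le e^{|x|^2/4}$ for $|x|\ge R-L$.

Thus $\|f\|_{G,E}\le C^k$, whereas $\|f\|_G\ge C^{-k}e^{kv(x_0)}$ by Lemma 2.1(b). Hence
$$\Theta(R)\le k^{-1}\ln\Lambda_{k+n+1}+C\ln\ln R=o(\ln R).$$

*(ii) ⇔ (iii).* Condition (i), and therefore (ii), is invariant under dilations. So we may take $T=1/2$. Letting $\theta\to1$ in Lemma 2.2 shows that (iii) implies (ii).

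Assume (ii). Let $u_0\in L^2(S)$ have norm $1$, and put $\delta=\|F\|_{G,E}$. Truncating $F$ at order $k$ and using (2.4), we get
$$\|F\|_G\le\Lambda_k\big(\delta+C^kk^{-k/2}\big).$$
The least $k$ with $k^{-k/2}\le\delta$ gives $\|F\|_G\le\delta^{1-o(1)}$ as $\delta\to0$. Together with $\|F\|_G\le C$, this proves (iii). ∎
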